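\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[The proximal point algorithm without saddle points]
{The proximal point algorithm without saddle points in Hadamard spaces:
exact step size conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sion's minimax theorem in Hadamard spaces yields a value and an optimal
strategy for one player, but in general no saddle point. The known
convergence theorem for the proximal point algorithm requires a saddle
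point. We remove this requirement. For a concave--convex function with
finite value that is coercive only in the minimizing variable, we prove that
the minimizing component of the iterates is bounded for all step sizes
$\lambda_n$. The function values converge to the minimax value if
$\sum\lambda_n^2=\infty$. All $\Delta$-cluster points of the minimizing
component are optimal under an explicit, strictly stronger condition, which
holds if $\inf\lambda_n>0$. Both step size conditions are also necessary.
\end{abstract}
\maketitle

\section{Introduction}

Our purpose is to determine exactly for which step sizes the proximal point
algorithm solves concave--convex minimax problems of Sion's type in Hadamard
spaces. We first relax the boundedness assumption in Sion's theorem. We then
prove a convergence theorem that does not assume a saddle point, and we show
that its step size conditions cannot be weakened.

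Let $X$ and $Y$ be Hadamard spaces. For $f\colon X\times Y\to\R$, put
\[
 \phi(y)=\sup_{x\in X}f(x,y),\qquad \psi(x)=\inf_{y\in Y}f(x,y),\qquad
 v=\inf_{y\in Y}\phi(y).
\]
A pair $(a,b)$ is a saddle point of $f$ if $\psi(a)=\phi(b)$. We call $f$ a
\emph{saddle function} if every $f(\cdot,y)$ is upper semicontinuous and
concave, and every $f(x,\cdot)$ is lower semicontinuous and convex.

Sion's theorem \cite{Sion} dates from 1958, and Komiya \cite{Komiya} gave an
elementary proof in 1988. Zhang, Zhang, and Sra \cite{ZZS} carried that proof
over to geodesic spaces with one compact factor. In 2026, Kohsaka replaced
compactness by boundedness.

\begin{theorem}[Kohsaka {\cite[Theorem 3.1]{K}}]\label{thm:KSion}
Let $X$ and $Y$ be Hadamard spaces with $Y$ bounded. Suppose that
$f\colon X\times Y\to\R$ is upper semicontinuous and quasi-concave in its
first variable, and lower semicontinuous and quasi-convex in its second.
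Then $\sup_X\psi=\min_Y\phi$.
\end{theorem}

Given a saddle function $f$, positive numbers $\lambda_n$, and a point
$z_0=(x_0,y_0)$, the proximal point algorithm takes $z_n=(x_n,y_n)$ to be the
saddle point of
\begin{equation}\label{eq:ppa}
 (x,y)\mapsto f(x,y)-\frac{d(x,x_{n-1})^2}{2\lambda_n}
 +\frac{d(y,y_{n-1})^2}{2\lambda_n}.
\end{equation}
We call $\{z_n\}$ a \emph{proximal sequence} and write
$t_n=\lambda_1+\dots+\lambda_n$. In Hilbert spaces, weak convergence to a
saddle point, when one exists, is due to Rockafellar \cite{R} for
$\inf\lambda_n>0$ and to Br\'ezis and Lions \cite{BL} for
$\sum\lambda_n^2=\infty$. The Hadamard space version is the following; see
also Chaipunya and Kohsaka \cite{CK} for monotone vector fields.

\begin{theorem}[Kohsaka {\cite[Theorem 6.1]{K}}]\label{thm:KPPA}
Let $\{z_n\}$ be a proximal sequence of a saddle function $f$, with
$t_n\to\infty$. Then $\{z_n\}$ is bounded exactly when $f$ has a saddle
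point. If $f$ has one and $\sum\lambda_n^2=\infty$, then $\{z_n\}$ is
$\Delta$-convergent to a saddle point.
\end{theorem}

A function covered by Theorem~\ref{thm:KSion} need not have a saddle point,
as $f(x,y)=y+xy^2$ on $[0,\infty)\times[-1,1]$ shows. For such a function,
Theorem~\ref{thm:KPPA} says only that $\{z_n\}$ is unbounded.

Some results without solutions are known in other settings. For
minimization, G\"uler \cite{G} proved that the proximal values tend to the
infimum even when it is not attained. Andrews, Carpentier, and Taylor
\cite{ACT} used proximal minimization of the dual function to analyze the
augmented Lagrangian method without multipliers. Among methods that are
proximal in both variables, the closest results we know concern bilinear
couplings in Euclidean spaces, with constant steps. Malitsky \cite{M} showed
that the averaged primal iterates of the primal-dual hybrid gradient method
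solve linearly constrained problems with a bounded solution set and an
objective bounded below. Ryu, Liu, and Yin \cite{RLY} obtained convergence of
averaged objective values for Douglas--Rachford splitting under strong
duality.

We treat the iterates themselves, for general saddle functions and step
sizes. Suppose that $v<\infty$ and that $f$ is coercive in $y$ in the sense of
Definition~\ref{def:coercive}, which is automatic if $Y$ is bounded. Our main
results, Theorems~\ref{thm:main} and~\ref{thm:nec}, give the following.
\begin{itemize}
\item The sequence $\{y_n\}$ is bounded, whatever the step sizes are.
\item We have $f(x_n,y_n)\to v$ for all such problems and all initial points
if and only if $\sum\lambda_n^2=\infty$.
\item Every $\Delta$-cluster point of $\{y_n\}$ minimizes $\phi$, for all such
problems and all initial points, if and only if there is $c\in(0,1)$ such
that
\begin{equation}\label{eq:R}\tag{R}
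 t_n\to\infty\quad\text{and}\quad
 \sum_{k\le n,\ t_k\ge ct_n}\lambda_k^2\ge ct_n\quad\text{for all large }n.
\end{equation}
\end{itemize}
Condition \eqref{eq:R} implies $\sum\lambda_n^2=\infty$. It holds if
$\inf\lambda_n>0$, with $c=\min\{1,\inf\lambda_n\}/2$, and it fails if
$\lambda_n\to0$. Thus the single condition of Theorem~\ref{thm:KPPA} splits
into two when saddle points are absent. For example, the steps
$\lambda_n=n^{-1/2}$ always find the value, but may produce a nonoptimal
cluster point. To our knowledge, these statements are new even in Hilbert
spaces.

Section~\ref{sec:pre} fixes notation and collects known facts.
Section~\ref{sec:sion} extends Theorem~\ref{thm:KSion} to two unbounded
spaces. Section~\ref{sec:est} proves three estimates for proximal sequences,
from which Section~\ref{sec:ppa} derives the convergence theorem.
Section~\ref{sec:nec} proves the necessity of the step size conditions.

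\section{Preliminaries}\label{sec:pre}

An Hadamard space is a complete CAT(0) space; see \cite{B} for the facts in
this paragraph and the next. All metrics are denoted by $d$. The product
$X\times Y$ carries the $\ell^2$-metric and is again an Hadamard space. We
write $(1-\theta)x\oplus\theta x'$ for the point of the segment $[x,x']$ at
distance $\theta d(x,x')$ from $x$. Any four points satisfy
\begin{equation}\label{eq:CS}
 d(a',x)^2+d(a,x')^2-d(a,x)^2-d(a',x')^2\le 2d(a,a')d(x,x').
\end{equation}
If $g$ is a real lower semicontinuous convex function and $\lambda>0$, then
$g+d(\cdot,x)^2/(2\lambda)$ has a minimizer $p$. For any real convex $g$, such
a minimizer satisfies
\begin{equation}\label{eq:prox}
 2\lambda\bigl(g(p)-g(a)\bigr)\le d(a,x)^2-d(a,p)^2-d(p,x)^2
 \quad\text{for all }a.
\end{equation}

A decreasing sequence of nonempty bounded closed convex sets has a common
point. A bounded sequence is $\Delta$-convergent to $b$ if $b$ is the
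asymptotic center of each of its subsequences. In a Hilbert space this is weak
convergence. A $\Delta$-cluster point is the $\Delta$-limit of a subsequence.
Every bounded sequence has one, and is $\Delta$-convergent if it has only one.
A lower semicontinuous convex function is lower semicontinuous along
$\Delta$-convergent sequences.

\begin{theorem}[{\cite[Theorems 5.1 and 5.3]{K}}]\label{thm:res}
Let $f$ be a saddle function. For $\lambda>0$ and $z=(x,y)$, the function
$(p,w)\mapsto f(p,w)-d(p,x)^2/(2\lambda)+d(w,y)^2/(2\lambda)$ has a unique
saddle point $R_\lambda z$. For all $z,z'$ and $\lambda,\mu>0$,
\begin{gather}
 \begin{split}
 &2d(R_\lambda z,R_\lambda z')^2+d(R_\lambda z,z)^2+d(R_\lambda z',z')^2\\
 &\qquad\le d(R_\lambda z,z')^2+d(R_\lambda z',z)^2,
 \end{split}\label{eq:firm}\\
 \mu^{-1}d(R_\mu R_\lambda z,R_\lambda z)\le\lambda^{-1}d(R_\lambda z,z).
 \label{eq:speed}
\end{gather}
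\end{theorem}

Combining \eqref{eq:firm} with \eqref{eq:CS} gives
\begin{equation}\label{eq:firm2}
 d(R_\lambda z,R_\lambda z')^2
 +\bigl(d(R_\lambda z,z)-d(R_\lambda z',z')\bigr)^2\le d(z,z')^2.
\end{equation}
Let $z=(x,y)$, $R_\lambda z=(p,w)$, and $\bar z=(a,b)$. By \eqref{eq:prox},
\begin{align}
 2\lambda\bigl(f(a,w)-f(p,w)\bigr)&\le d(a,x)^2-d(a,p)^2-d(p,x)^2,
 \label{eq:X}\\
 2\lambda\bigl(f(p,w)-f(p,b)\bigr)&\le d(b,y)^2-d(b,w)^2-d(w,y)^2.
 \label{eq:Y}
\end{align}
Adding these and using the triangle inequality, we get
\begin{equation}\label{eq:Z}
 \begin{split}
 2\lambda\bigl(f(a,w)-f(p,b)\bigr)
 &\le d(\bar z,z)^2-d(\bar z,R_\lambda z)^2-d(R_\lambda z,z)^2\\
 &\le 2d(R_\lambda z,z)\,d(\bar z,R_\lambda z).
 \end{split}
\end{equation}

For a proximal sequence $z_n=R_{\lambda_n}z_{n-1}$, we put $t_0=0$ and
\[
 F_n=f(x_n,y_n),\qquad s_n=\frac{d(z_n,z_{n-1})}{\lambda_n},\qquad
 \tau_n=\sum_{k=1}^n\lambda_k^2.
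\]
By \eqref{eq:speed}, $\{s_n\}$ is nonincreasing. Summing \eqref{eq:Z} yields
\begin{equation}\label{eq:growth}
 d(z_n,\bar z)^2\le d(z_0,\bar z)^2+2t_n\bigl(\phi(b)-\psi(a)\bigr).
\end{equation}

\section{Sion's minimax theorem under one-sided coercivity}\label{sec:sion}

This section introduces the class of functions that we study and establishes
the minimax equality for it. For a nonempty set $A\subset X$, write
$\phi_A=\sup_{x\in A}f(x,\cdot)$.

\begin{definition}\label{def:coercive}
A function $f\colon X\times Y\to\R$ is \emph{coercive in $y$} if there is a
nonempty bounded set $A\subset X$ such that $\{y:\phi_A(y)\le\alpha\}$ is
bounded for every $\alpha\in\R$.
\end{definition}

The next result contains Theorem~\ref{thm:KSion} and follows from it by an
exhaustion argument. Noncompact minimax theorems of this kind are classical
in linear spaces; see Ha \cite{Ha}.

\begin{theorem}\label{thm:sion}
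Theorem~\ref{thm:KSion} remains true if the boundedness of $Y$ is replaced by
the coercivity of $f$ in $y$.
\end{theorem}

\begin{proof}
Since $\phi\ge\sup_X\psi$ everywhere, we may assume $\sup_X\psi<\infty$.
Choose real numbers $\alpha_j$ decreasing strictly to $\sup_X\psi$, and closed
balls $A_j\supset A$ increasing to $X$. Theorem~\ref{thm:KSion}, applied to
$(y,x)\mapsto-f(x,y)$ on $Y\times A_j$, gives
\[
 \inf_Y\phi_{A_j}=\sup_{A_j}\psi<\alpha_j.
\]
Hence the sets $\{\phi_{A_j}\le\alpha_j\}$ are nonempty. They are bounded,
closed, convex, and decreasing, so they have a common point $b$. This point
satisfies $\phi(b)\le\sup_X\psi$.
\end{proof}

\section{Estimates for proximal sequences}\label{sec:est}

Throughout this section, $\{z_n\}$ is a proximal sequence of a saddle function
$f$, with arbitrary positive step sizes. Having no saddle point to compare
$\{z_n\}$ with, we compare it with a slowly moving proximal sequence.

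\begin{lemma}\label{lem:comp}
Let $k\ge1$, $\mu>0$, $z'\in X\times Y$, and $u_k=R_\mu z'$. Suppose that
$d(u_k,z')\le\rho$ and $d(u_k,z_k)\le\rho$. Then for each $n\ge k$ there is a
point $u_n=(p,w)$ such that $d(u_n,z_n)\le\rho$ and
\begin{equation}\label{eq:shadow}
 f(a,w)-f(p,b)\le\frac\rho\mu\,d\bigl(u_n,(a,b)\bigr)
 \quad\text{for all }(a,b)\in X\times Y.
\end{equation}
Moreover, $s_n\le\rho/\mu+\rho/\sqrt{\tau_n-\tau_k}$ for $n>k$.
\end{lemma}

\begin{proof}
Put $u_j=R_{\lambda_j}u_{j-1}$ for $j>k$. By \eqref{eq:speed},
$d(u_j,u_{j-1})\le\lambda_j\rho/\mu$, so \eqref{eq:shadow} follows from
\eqref{eq:Z}. For $k<j\le n$, we also have $d(z_j,z_{j-1})\ge\lambda_js_n$.
Summing \eqref{eq:firm2} therefore gives
\[
 d(u_n,z_n)^2+(\tau_n-\tau_k)\max\{s_n-\rho/\mu,0\}^2\le\rho^2,
\]
which proves the remaining claims.
\end{proof}

The next lemma is the main estimate. It supplies starting points for
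Lemma~\ref{lem:comp} with a bound that does not involve the growth of
$\{x_n\}$. Its first step uses a Moreau envelope as a Lyapunov function, an
idea found in Davis and Drusvyatskiy \cite{DD} and, for minimax problems, in
Lin, Jin, and Jordan \cite{LJJ}.

\begin{lemma}\label{lem:key}
Let $\bar z=(a,b)$ satisfy $G:=\phi(b)-\psi(a)<\infty$, let $\mu>0$, and put
\[
 \rho_k=d\bigl(z_k,R_\mu(x_k,b)\bigr)+d(y_k,b).
\]
Then Lemma~\ref{lem:comp} applies with $z'=(x_k,b)$ and $\rho=\rho_k$, and
\[
 \sum_{k=1}^n\lambda_k\rho_k^2\le 28\mu^2G+12\mu\,d(z_0,\bar z)^2
 +14\sum_{k=1}^n\lambda_kd(y_k,b)^2\quad\text{for all }n.
\]
\end{lemma}

\begin{proof}
The first claim is the triangle inequality. Put $\nu=2\mu$,
$\alpha=d(x_0,a)^2$, $\beta_k=d(y_k,b)^2$, and
$B=\sum_{k=1}^n\lambda_k\beta_k$. The function
\[
 h(x)=\min_{w\in Y}\bigl\{f(x,w)+d(w,b)^2/\nu\bigr\}
\]
is real and concave, and $\psi\le h\le\phi(b)$. For $k\ge0$, write
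$\hat z_k=(p_k,w_k)=R_\mu(x_k,b)$. By the saddle point property, $w_k$ attains
the minimum defining $h(p_k)$, and
\[
 E_k:=\max_{p\in X}\bigl\{h(p)-d(p,x_k)^2/\nu\bigr\}
 =h(p_k)-d(p_k,x_k)^2/\nu.
\]

We first estimate the increments of $E_k$. Using in turn \eqref{eq:prox} for
$-h$, \eqref{eq:CS}, and \eqref{eq:X}, we obtain
\begin{align*}
 \nu(E_{k-1}-E_k)
 &\le d(p_{k-1},x_k)^2-d(p_{k-1},p_k)^2-d(p_{k-1},x_{k-1})^2\\
 &\le d(p_k,x_k)^2+d(x_k,x_{k-1})^2-d(p_k,x_{k-1})^2\\
 &\le 2\lambda_k\bigl(F_k-f(p_k,y_k)\bigr).
\end{align*}
Inequality \eqref{eq:Y} for $\hat z_k$, tested at $y_k$, reads
\[
 f(p_k,y_k)\ge E_k+\bigl(d(z_k,\hat z_k)^2-\beta_k\bigr)/\nu.
\]
We combine the two inequalities and sum. Since $E_n\le\phi(b)$ and
$E_0\ge\psi(a)-\alpha/\nu$, the result is
\begin{equation}\label{eq:key1}
 \sum_{k=1}^n\lambda_kd(z_k,\hat z_k)^2
 \le B+2\mu^2G+\mu\alpha+\nu\sum_{k=1}^n\lambda_k(F_k-E_k).
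\end{equation}

We next bound the last sum by means of discounted averages. Put
$\theta_k=\lambda_k/(\lambda_k+\nu)$, $a_0=a$, $m_0=\psi(a)-\beta_0/\nu$, and
\[
 a_k=(1-\theta_k)a_{k-1}\oplus\theta_kx_k,\qquad
 m_k=(1-\theta_k)m_{k-1}+\theta_k(F_k-\beta_k/\nu).
\]
Fix $w\in Y$ and let $e_k=d(w,b)^2/\nu-d(w,y_k)^2/(2\nu)$. The triangle
inequality gives $e_k\ge-\beta_k/\nu$. We claim that $m_k\le f(a_k,w)+e_k$.
This is clear for $k=0$. For $k\ge1$, \eqref{eq:Y} gives
\[
 \theta_kF_k\le\theta_kf(x_k,w)+(1-\theta_k)(e_k-e_{k-1}).
\]
The claim for $k-1$ and the concavity of $f(\cdot,w)$ then yield
\[
 m_k\le f(a_k,w)+(1-\theta_k)e_k-\theta_k\beta_k/\nu\le f(a_k,w)+e_k.
\]
This proves the claim. As $w$ is arbitrary, $m_k\le h(a_k)\le\phi(b)$. With
$P_k=d(a_k,x_k)^2$, it follows that
\begin{equation}\label{eq:key2}
 E_k\ge m_k-P_k/\nu,\qquad f(a_{k-1},y_k)\ge m_{k-1}-\beta_k/\nu.
\end{equation}

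Now test \eqref{eq:X} for the $k$th step at $a_{k-1}$ and multiply by
$1-\theta_k$. We have $P_k=(1-\theta_k)^2d(a_{k-1},x_k)^2$ and
$\lambda_k(1-\theta_k)=\nu\theta_k$. Hence, by \eqref{eq:key2},
\begin{align*}
 (1+\lambda_k/\nu)P_k-P_{k-1}
 &\le2\nu\theta_k(F_k-m_{k-1}+\beta_k/\nu)\\
 &\le2\nu(m_k-m_{k-1})+4\lambda_k\beta_k/\nu.
\end{align*}
The definition of $m_k$ also gives
$\lambda_k(F_k-m_k)=\nu(m_k-m_{k-1})+\lambda_k\beta_k/\nu$. Summing both
relations, and using \eqref{eq:key2} and $P_0=\alpha$, we get
\[
 \sum_{k=1}^n\lambda_k(F_k-E_k)\le3\nu(m_n-m_0)+\alpha+\frac{5B}\nu
 \le3\nu G+3\beta_0+\alpha+\frac{5B}\nu.
\]
Thus the right-hand side of \eqref{eq:key1} is at most
$14\mu^2G+6\mu(\alpha+\beta_0)+6B$. The lemma follows from
$\rho_k^2\le2d(z_k,\hat z_k)^2+2\beta_k$.
\end{proof}

The third lemma bounds a single value $F_n$ from below. The direct bound from
\eqref{eq:X} has the error $s_nd(a,x_n)$, which need not tend to zero. We avoid
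it by comparing averages over successive tails, as Shamir and Zhang \cite{SZ}
did for stochastic gradient descent.

\begin{lemma}\label{lem:last}
Suppose that $D=\diam Y<\infty$. If $0\le m<n$ and $a\in X$, then
\[
 F_n\ge\psi(a)-\frac{d(a,x_m)^2}{2(t_n-t_m)}-\frac52Ds_{m+1}.
\]
\end{lemma}

\begin{proof}
For $m\le i<n$, put $H_i=t_n-t_i$ and
\[
 M_i=\frac1{H_i}\sum_{j=i+1}^n\lambda_jF_j,\qquad
 Q_i=\frac1{H_i}\sum_{j=i+1}^n\lambda_jd(y_j,y_i)^2.
\]
Then $M_{n-1}=F_n$. Summing \eqref{eq:X} gives
$M_m\ge\psi(a)-d(a,x_m)^2/(2H_m)$. It remains to show that
$2(M_{n-1}-M_m)\ge-5Ds$, where $s=s_{m+1}$.

Let $m<i<n$, and define $Q_i'$ like $Q_i$, with $d(y_j,y_{i-1})$ in place of
$d(y_j,y_i)$. Summing \eqref{eq:X}, tested at $x_i$, over the steps
$i+1,\dots,n$ gives $H_iM_i\ge\sum_{j=i+1}^n\lambda_jf(x_i,y_j)$. Testing
\eqref{eq:Y} for the $i$th step at each $y_j$, we deduce that
\[
 2H_{i-1}(M_i-M_{i-1})=2\lambda_i(M_i-F_i)\ge Q_i-Q_i'.
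\]
Since $H_iQ_i'\le H_{i-1}Q_{i-1}$ and $H_{i-1}=H_i+\lambda_i$, this implies
\begin{equation}\label{eq:tail}
 2(M_i-M_{i-1})\ge\frac{Q_i}{H_i}-\frac{Q_{i-1}}{H_{i-1}}
 -\frac{\lambda_iQ_i}{H_iH_{i-1}}-\frac{\lambda_iQ_i'}{H_{i-1}^2}.
\end{equation}
Let $\chi(t)=\min\{D,st\}^2$. As $s_j\le s$ for $j>m$, we have
$Q_i\le\chi(H_i)$ and $Q_i'\le\chi(H_{i-1})$. The function $\chi(t)$ is
nondecreasing and $\chi(t)/t^2$ is nonincreasing. So each of the last two
fractions in \eqref{eq:tail} is at most
$\int_{H_i}^{H_{i-1}}\chi(t)t^{-2}\,dt$. Finally,
$\int_0^\infty\chi(t)t^{-2}\,dt=2Ds$ and $Q_m/H_m\le\chi(H_m)/H_m\le Ds$.
Summing \eqref{eq:tail} over $i$ gives the required inequality.
\end{proof}

\section{The proximal point algorithm without saddle points}\label{sec:ppa}

We can now prove the convergence theorem. It makes no boundedness assumption
on $\{x_n\}$.

\begin{theorem}\label{thm:main}
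Let $X$ and $Y$ be Hadamard spaces, $f\colon X\times Y\to\R$ a saddle
function, and $\{(x_n,y_n)\}$ the sequence defined by \eqref{eq:ppa}.
\begin{enumerate}
\item[(i)] If $f$ is coercive in $y$ and $v<\infty$, then $\{y_n\}$ is
bounded.
\end{enumerate}
Whenever $\{y_n\}$ is bounded, the following hold.
\begin{enumerate}
\item[(ii)] If $t_n\to\infty$, then $\phi$ attains its infimum $v$, and
$t_n^{-1}\sum_{k=1}^n\lambda_kF_k\to v$.
\item[(iii)] If $\sum\lambda_n^2=\infty$, then
\[
 \lim_{n\to\infty}f(x_n,y_n)=\lim_{n\to\infty}\min_{y\in K}f(x_n,y)=v
\]
for every closed ball $K$ containing $\{y_n\}$. If also $v<\infty$, then
$s_n\to0$.
\item[(iv)] If \eqref{eq:R} holds and $v<\infty$, then $s_n=O(t_n^{-1/2})$
and $\limsup_n\phi_A(y_n)\le v$ for every nonempty bounded $A\subset X$. Every
$\Delta$-cluster point of $\{y_n\}$ minimizes $\phi$. If the minimizer is
unique, then $\{y_n\}$ is $\Delta$-convergent to it.
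\end{enumerate}
\end{theorem}

\begin{proof}
The letter $C$ denotes positive constants that may change from line to line
but do not depend on the indices or on $\mu$.

We begin with (i). By Theorem~\ref{thm:sion}, there is $\bar z=(a,b)$ with
$\phi(b)=v\in\R$ and $\psi(a)\ge v-1$. Take $A$ as in
Definition~\ref{def:coercive}, enlarged so that $a\in A$. Then $\phi_A$ is
convex, $\phi_A\ge v-1$, and $\phi_A(b)\le v$. Choose $r>0$ such that
$\phi_A(y)\ge\phi_A(b)+1$ whenever $d(y,b)\ge r$. For such $y$, convexity gives
$\phi_A(y)\ge\phi_A(b)+d(y,b)/r$. Hence
\begin{equation}\label{eq:linear}
 d(y,b)\le r\bigl(\phi_A(y)-v+2\bigr)\quad\text{for all }y\in Y.
\end{equation}
Test \eqref{eq:Z} for the $k$th step at $(a',b)$, where $a'\in A$, and use
\eqref{eq:CS} to replace $a'$ by $a$ in the squared distances. Taking the
supremum over $a'$, we get
\[
 2\lambda_k\bigl(\phi_A(y_k)-v\bigr)
 \le d(z_{k-1},\bar z)^2-d(z_k,\bar z)^2+2\lambda_ks_1\diam A.
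\]
Together with \eqref{eq:linear}, this shows that
\begin{equation}\label{eq:mean}
 \sum_{k=1}^n\lambda_kd(y_k,b)\le Ct_n\quad\text{if }t_n\ge1.
\end{equation}

Suppose that $\{y_n\}$ is unbounded. By \eqref{eq:growth}, the terms with
$t_n<1$ are bounded. So there are indices $n$ with $t_n\ge1$ for which
\[
 L:=d(y_n,b)=\max_{k\le n}d(y_k,b)\ge1
\]
is arbitrarily large. For such an $n$, put $\mu=\sqrt{t_n}$. By
\eqref{eq:growth}, $L\le d(z_n,\bar z)\le C\mu$. By \eqref{eq:mean} and
Lemma~\ref{lem:key}, $\sum_{k\le n}\lambda_k\rho_k^2\le CLt_n$. Thus
$\rho_k\le C\sqrt L$ for some $k$ with $1\le k\le n$.

Let $u_n=(p,w)$ be the corresponding point from Lemma~\ref{lem:comp}. For
$a'\in A$, we have $d(u_n,(a',b))\le\rho_k+d(z_n,\bar z)+\diam A\le C\mu$.
Hence \eqref{eq:shadow} gives $\phi_A(w)\le v+C\sqrt L$, and \eqref{eq:linear}
gives
\[
 L\le\rho_k+d(w,b)\le C\sqrt L.
\]
This is impossible for large $L$, which proves (i).

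We turn to (ii). Let $K$ be a closed ball containing $\{y_n\}$. Then $\{z_n\}$
is also a proximal sequence of the restriction of $f$ to $X\times K$. Summing
\eqref{eq:X} and \eqref{eq:Y}, we have
\[
 \inf_{y\in K}f(a,y)-\frac{d(a,x_0)^2}{2t_n}
 \le\frac1{t_n}\sum_{k=1}^n\lambda_kF_k
 \le\phi(b)+\frac{d(b,y_0)^2}{2t_n}
\]
for all $(a,b)\in X\times K$. By Theorem~\ref{thm:KSion}, the middle term tends
to $\min_K\phi$. This minimum is therefore the same for all such $K$, and so it
equals $v$.

In (iii) and (iv), we have $t_n\to\infty$. By the preceding paragraph, we may
replace $Y$ by $K$ in the estimates below without changing $\{z_n\}$ or $v$.
Put $D=\diam K$. From \eqref{eq:Y} and the triangle inequality,
\begin{equation}\label{eq:best}
 \psi(x_n)\le F_n\le\psi(x_n)+Ds_n\le v+Ds_n.
\end{equation}
If $v=\infty$, then Lemma~\ref{lem:last} with $m=0$ gives $F_n\to\infty$, and
(iii) follows from \eqref{eq:best}.

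Assume from now on that $v<\infty$, and let $b$ minimize $\phi$. Since
$\sup_X\psi=v$, \eqref{eq:growth} shows that
\begin{equation}\label{eq:small}
 d(z_n,z_0)=o(\sqrt{t_n}).
\end{equation}
Let $\mu\ge1$ and $j\ge1$. By Lemma~\ref{lem:key}, there is $k$ with
$1\le k\le j$ and $\rho_k^2\le C(1+\mu^2/t_j)$. Lemma~\ref{lem:comp} then gives
\begin{equation}\label{eq:rate}
 s_n\le C\Bigl(1+\frac{\mu^2}{t_j}\Bigr)^{1/2}
 \Bigl(\frac1\mu+\frac1{\sqrt{\tau_n-\tau_j}}\Bigr)\quad\text{for }n>j.
\end{equation}

To prove (iii), take $\mu=\sqrt{t_j}$ with $j$ large. Letting $n\to\infty$ and
then $j\to\infty$, we obtain $s_n\to0$. Lemma~\ref{lem:last} gives
$\liminf_nF_n\ge v-\frac52Ds_{m+1}$ for every $m$. Hence $\liminf_nF_n\ge v$,
and (iii) follows from \eqref{eq:best}.

To prove (iv), let $n$ be large and let $m$ be the least index with
$t_m\ge ct_n$. By \eqref{eq:R}, $\sum_{k=m}^n\lambda_k^2\ge ct_n$. If
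$t_{m-1}\ge ct_n/2$, then \eqref{eq:rate} with $j=m-1$ and $\mu=\sqrt{t_n}$
gives $s_n\le C/\sqrt{t_n}$. Otherwise $\lambda_m\ge ct_n/2$, and
\eqref{eq:growth} gives
\[
 s_n\le s_m\le C\sqrt{t_n}/\lambda_m\le C/\sqrt{t_n}.
\]
Now \eqref{eq:Z} and \eqref{eq:small} yield
\begin{equation}\label{eq:final}
 f(a,y_n)\le v+s_n\,d\bigl(z_n,(a,b)\bigr)=v+o(1),
\end{equation}
uniformly for $a$ in bounded sets. If $\bar y$ is a $\Delta$-cluster point of
$\{y_n\}$, lower semicontinuity gives $f(a,\bar y)\le v$ for all $a$. Thus
$\phi(\bar y)=v$, and the last assertion follows.
\end{proof}

\begin{remark}
Theorem~\ref{thm:KPPA} is the case in which both components are bounded.
Indeed, (ii) then applies to both $f$ and $(y,x)\mapsto-f(x,y)$, and it gives
$\min\phi=\max\psi$. If $\sum\lambda_n^2=\infty$, then $s_n\to0$, so by
\eqref{eq:Z} every $\Delta$-cluster point of $\{z_n\}$ is a saddle point. The
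distance from $z_n$ to each saddle point is nonincreasing, and
$\Delta$-convergence follows as in \cite{K}.
\end{remark}

In locally compact spaces, coercivity can be read off from the solution set.

\begin{corollary}
In Theorem~\ref{thm:main}, suppose that $Y$ is locally compact, $v<\infty$, and
the set $S$ of minimizers of $\phi$ is nonempty and bounded. Then $\{y_n\}$ is
bounded, $f(x_n,y_n)\to v$ if $\sum\lambda_n^2=\infty$, and $d(y_n,S)\to0$ if
\eqref{eq:R} holds.
\end{corollary}

\begin{proof}
Closed balls of $Y$ are compact, so it suffices to prove that $f$ is coercive
in $y$. We may assume that $Y$ is unbounded. Take $b\in S$ and a sphere about
$b$ that misses $S$. By compactness and lower semicontinuity, there are a finite
set $A$ and $\gamma>0$ such that $\phi_A\ge v+\gamma$ on this sphere. Since
$\phi_A(b)\le v$, the convex function $\phi_A$ grows at least linearly outside
the sphere.
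\end{proof}

\section{Necessity of the step size conditions}\label{sec:nec}

This section shows that every step size sequence excluded in (iii) or (iv) of
Theorem~\ref{thm:main} fails on some problem covered by
Theorem~\ref{thm:KSion}.

\begin{theorem}\label{thm:nec}
Let $\{\lambda_n\}$ be a sequence of positive numbers. In each case below there
are closed convex subsets $X$ and $Y$ of real Hilbert spaces with $Y$ bounded, a
continuous saddle function with finite $v$, and a proximal sequence with the
stated property.
\begin{enumerate}
\item[(i)] If $\sum\lambda_n^2<\infty$, then $f(x_n,y_n)$ does not converge to
$v$.
\item[(ii)] If \eqref{eq:R} fails for every $c\in(0,1)$, then some weak cluster
point of $\{y_n\}$ does not minimize $\phi$.
\end{enumerate}
\end{theorem}

The main case of (ii) is built from blocks. A block stays at rest in the
minimizing variable until the steps become short. It then starts an oscillation
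that these steps are too short to damp. At a prescribed time the frequencies of
the oscillation come into phase and push a coordinate shared by all blocks away
from its optimal value.

To define a block, suppose that $t_n\to\infty$ and that \eqref{eq:R} fails for
every $c$. Let $0<\varepsilon\le10^{-6}$. For an index $N$, put $T=t_N$ and
$\omega=(\varepsilon T)^{-1/2}$, and let $m$ be the least index with
$t_m\ge\varepsilon^2T$. Since \eqref{eq:R} fails for $c=\varepsilon^2$, we can
choose $N$, with $m$ as large as we wish, such that
\begin{equation}\label{eq:short}
 \omega\le\varepsilon\quad\text{and}\quad
 \omega^2\sum_{k=m}^N\lambda_k^2<\varepsilon.
\end{equation}
Then $\omega T=1/(\varepsilon\omega)\ge10^{12}$ and
$t_m\le\varepsilon^2T+\sqrt{\varepsilon^2T}\le2\varepsilon^2T$. Put
$\Lambda=20\omega t_m+1/10$, so that
\begin{equation}\label{eq:Lambda}
 10\omega\Lambda\le401\varepsilon.
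\end{equation}
Let $H$ be the real space $L^2(0,1)$, with variable $\theta$, and let
$e(\theta)=\cos(\omega(T-t_m)\theta)$. For
$x=(r,u,p)\in[0,1/\omega]\times[0,\Lambda]\times H$ and $q\in H$, define
\begin{align*}
 g(x,q)&=2\varepsilon\omega r+\omega\ip{\theta(1+p)}{q}
 +10\omega(\Lambda-u)(\norm q-2),\\
 \xi(x)&=\omega\bigl(r+\ip{1+p}{e}-1/5\bigr).
\end{align*}
Then $g$ is a saddle function, and $\xi$ is affine and $2\omega$-Lipschitz. We
write $\zeta=1+p+iq$. The proximal sequence of $g$ starting at the origin is
called the \emph{free orbit} of the block.

\begin{lemma}\label{lem:block}
The free orbit satisfies $\norm{\zeta_n}\le1$ for all $n$. There is an index
$l$ with $m\le l<N$ and $\omega(T-t_l)\le4$ such that:
\begin{enumerate}
\item[(a)] if $n\le m$, then $r_n=2\varepsilon\omega t_n$, $u_n=20\omega t_n$,
$p_n=q_n=0$, and $\xi(x_n)\le1/2$;
\item[(b)] $r_l=1/\omega$, $u_l=\Lambda$, and $\xi(x_n)\le1$ for $n\le l$;
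\item[(c)] if $n\le N$ and $\omega(T-t_n)\le1$, then $n>l$ and
$\xi(x_n)\ge1+\omega/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
The optimality conditions say that $\omega r_n=\min\{1,2t_n/T\}$, that $u_n$ is
the projection of $u_{n-1}+10\omega\lambda_n(2-\norm{q_n})$ onto $[0,\Lambda]$,
and that
\begin{equation}\label{eq:zeta}
 (1+i\omega\lambda_n\theta)\zeta_n
 =\zeta_{n-1}-10i\omega\lambda_n(\Lambda-u_n)\sigma_n,
\end{equation}
where $\sigma_n$ is a subgradient of the norm at $q_n$. Taking the real inner
product with $\zeta_n$ shows that $\norm{\zeta_n}\le\norm{\zeta_{n-1}}\le1$.

For $n\le m$, the values in (a) satisfy these conditions, because
$10(\Lambda-u_n)\ge1\ge\norm\theta$. They give
$\xi(x_n)\le4\varepsilon^2+\omega\le1/2$.

For $n>m$, we have
\[
 0\le10(\Lambda-u_n)\le\max\{0,1-100\omega(t_n-t_m)\}.
\]
Hence the norms of the last terms in \eqref{eq:zeta}, for $n>m$, have sum at
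most $1/100$. Since $|(1+is)^{-1}-\exp(-is)|\le s^2/2$ for real $s$, it follows
from \eqref{eq:short} that
\[
 \norm{\zeta_n-\exp(-i\omega(t_n-t_m)\theta)}\le1/100+\varepsilon/2
 \qquad(m\le n\le N).
\]
Write $S(s)=(\sin s)/s$, with $S(0)=1$. The inner product of
$\cos(\omega(t_n-t_m)\theta)$ with $e$ is
\[
 \tfrac12S\bigl(\omega(T-t_n)\bigr)+\tfrac12S\bigl(\omega(T+t_n-2t_m)\bigr),
\]
and the second term has modulus at most $1/(\omega T)$. Therefore
\[
 \bigl|\ip{1+p_n}{e}-\tfrac12S\bigl(\omega(T-t_n)\bigr)\bigr|\le1/50
 \qquad(m\le n\le N).
\]
In this range, $\ip{1+p_n}{e}\le1/5$ if $\omega(T-t_n)\ge3$, and
$\ip{1+p_n}{e}\ge2/5$ if $\omega(T-t_n)\le1$.

Let $l$ be the largest index with $\omega(T-t_l)\ge3$. Then $m\le l<N$, and
\eqref{eq:short} gives $\omega(T-t_l)\le4$. In particular, $t_l\ge T/2$ and
$\omega(t_l-t_m)\ge1/100$. Statements (b) and (c) follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
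Suppose first that $\sum\lambda_n^2<\infty$. We use the classical rotation
$f(x,y)=xy$ on $\R\times[-1,1]$. Here $v=0$, and $0$ is the only minimizer of
$\phi$. Write $\zeta_n=x_n+iy_n$. If $|\zeta_0|=1$, then
$\zeta_n=\zeta_0\prod_{k\le n}(1+i\lambda_k)^{-1}$, whose modulus has a positive
limit. So $F_n=\frac12\operatorname{Im}\zeta_n^2$ cannot tend to $0$ for both
$\zeta_0=1$ and $\zeta_0=\exp(i\pi/4)$. Likewise, $y_n$ cannot tend to $0$ for
both $\zeta_0=1$ and $\zeta_0=i$. This proves (i), and (ii) in this case.

Suppose now that $\sum\lambda_n^2=\infty$ and that \eqref{eq:R} fails for every
$c$. We choose blocks $j=1,2,\dots$ successively, with
$\varepsilon_j=10^{-6}2^{-j}$. The parameters of block $j$ carry a subscript
$j$, and its variables a superscript $j$. We add a minimizing variable
$\eta\in[0,1]$ and define the saddle functions
\[
 f_k(x,y)=\eta\bigl(1-\max\{1/2,\xi_1(x^1),\dots,\xi_k(x^k)\}\bigr)
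 +\sum_{j=1}^kg_j(x^j,q^j),
\]
where $x=(x^1,\dots,x^k)$ and $y=(\eta,q^1,\dots,q^k)$. The point $z_k^*$ given
by $\eta=0$, $r^j=1/\omega_j$, $u^j=\Lambda_j$, and $\zeta^j=0$ is a saddle
point of $f_k$.

Put $\delta=1/200$. We arrange that, for some index $n_k$, the proximal sequence
of $f_k$ from the origin satisfies:
\begin{enumerate}
\item[(A)] $\norm{y_n}\le\sqrt2$ for all $n$;
\item[(B)] $\eta_n=0$ and $\norm{z_n-z_k^*}\le1$ for all $n\ge n_k$;
\item[(C)] if $k\ge1$, then $N_k\le n_k$ and $\eta_n>\delta$ for some
$n\in(l_k,N_k]$.
\end{enumerate}
For $f_0=\eta/2$, take $n_0=0$. Given the first $k-1$ blocks, choose block $k$
with $m_k>n_{k-1}$.

We claim that for $n\le l_k$ the sequence for $f_k$ consists of the sequence for
$f_{k-1}$ together with the free orbit of block $k$. This combined sequence is a
proximal sequence of $f_{k-1}+g_k$, and we check the saddle point inequalities
for $f_k$. If $n\le m_k$, then by Lemma~\ref{lem:block}(a) the inequality
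$f_k\le f_{k-1}+g_k$ is an equality on $\{x=x_n\}$, so both inequalities
persist. If $m_k<n\le l_k$, then $\eta_{n-1}=\eta_n=0$, so the two functions
agree on $\{y=y_n\}$. Moreover, the coefficient of $\eta$ at $x_n$ is
nonnegative for $f_{k-1}$, and it remains so for $f_k$ by
Lemma~\ref{lem:block}(b). This proves the claim.

The claim and Lemma~\ref{lem:block} give (A) for $n\le l_k$, and
$\norm{z_{l_k}-z_k^*}\le\sqrt2$. The distance to a saddle point is
nonincreasing, so (A) holds for all $n$.

To prove (B), note that by Theorem~\ref{thm:KPPA} the sequence converges weakly
to a saddle point $(\bar x,\bar y)$. Saddle points form a product set, so
$(\bar x,0)$ is also one. This forces $\bar u^j=\Lambda_j$, and then
$1+\bar p^j=0$. Hence $\lim_n\xi_j(x_n^j)\le1-\omega_j/5$ for all $j\le k$. The
coefficient of $\eta$ is thus eventually bounded below by a positive constant.
Since $t_n\to\infty$, we have $\eta_n=0$ for all large $n$.

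From then on, each block makes proximal steps for its own $g_j$. By (A),
$2-\norm{q_n^j}\ge2-\sqrt2$, so $r^j$ and $u^j$ reach their upper bounds after
finitely many steps and stay there. After that, \eqref{eq:zeta} reads
$\zeta_n^j=\zeta_{n-1}^j/(1+i\omega_j\lambda_n\theta)$. As
$\sum\lambda_n^2=\infty$, dominated convergence gives $\norm{\zeta_n^j}\to0$.
Thus (B) holds for some $n_k\ge N_k$.

To prove (C), we use the following observation. Adding a concave
$\kappa$-Lipschitz function of $x$ to a saddle function moves $R_\lambda z$ by
at most $\lambda\kappa$. This is seen by writing the first inequality of
\eqref{eq:Z} for each of the two resolvent points, tested at the other, and
adding.

Suppose that $\eta_n\le\delta$ for $l_k<n\le N_k$. At each of these steps, block
$k$ makes a proximal step for $g_k$ plus a concave $2\omega_k\delta$-Lipschitz
function of $x^k$. Resolvents are nonexpansive by \eqref{eq:firm2}, so the block
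stays within $2\omega_k\delta(T_k-t_{l_k})\le8\delta$ of its free orbit. For the
indices in Lemma~\ref{lem:block}(c), we obtain
\[
 \xi_k(x_n^k)\ge1+\omega_k/5-16\omega_k\delta\ge1+\omega_k/10,
\]
and hence $\eta_n\ge\min\{1,\eta_{n-1}+\lambda_n\omega_k/10\}$. The step sizes at
these indices have sum at least $1/\omega_k$. Thus $\eta_{N_k}\ge1/10>\delta$, a
contradiction. The induction is complete.

Finally, let $X$ and $Y$ be the sets of square summable sequences $(x^j)$ and
$(\eta,(q^j))$ with the coordinate constraints above, and put
\[
 f(x,y)=\eta\Bigl(1-\max\Bigl\{1/2,\sup_j\xi_j(x^j)\Bigr\}\Bigr)
 +\sum_{j=1}^\infty g_j(x^j,q^j).
\]
By \eqref{eq:short} and \eqref{eq:Lambda}, this is a real saddle function that
is Lipschitz on bounded sets. For $n\le m_{k+1}$, Lemma~\ref{lem:block}(a) shows
that the free orbits of the blocks $j>k$ are square summable in $j$ and satisfy
$q_n^j=0$ and $\xi_j(x_n^j)\le1/2$. As in the claim above, the proximal sequence
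of $f$ from the origin therefore consists, up to index $m_{k+1}$, of that of
$f_k$ and these free orbits. So $\norm{y_n}\le\sqrt2$ for all $n$, and
$\eta_n>\delta$ infinitely often.

We now intersect $Y$ with the ball $\{\norm y\le2\}$, which does not change the
sequence. There is a weak cluster point $\bar y$ with $\bar\eta\ge\delta$. By
\eqref{eq:Lambda}, $g_j(0,q)\ge-804\varepsilon_j$ when $\norm q\le2$, while
$g_j(x,0)\le2\varepsilon_j$ for all $x$. Since $\sum\varepsilon_j=10^{-6}$, we
conclude that
\[
 \phi(\bar y)\ge f(0,\bar y)\ge\frac1{400}-804\cdot10^{-6}
 >2\cdot10^{-6}\ge\phi(0)\ge v\ge-804\cdot10^{-6}.
\]
Thus $v$ is finite and $\bar y$ does not minimize $\phi$.
\end{proof}

\begin{remark}
If $\phi$ has several minimizers, then no step sizes with $t_n\to\infty$
guarantee the convergence of $\{y_n\}$. Let $L_k\ge1$,
$X=\{x\in\ell^2:0\le x^k\le L_k\}$, $Y=[-1,1]$, and
\[
 f(x,y)=-\sum_{k=1}^\infty8^{-k}(1-x^k/L_k)\bigl(2+(-1)^ky\bigr).
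\]
Then $\phi=0$. Start at the origin and put $T_k=8^kL_k^2$. We have $x_n^k=L_k$
if $t_n\ge T_k$, and $x_n^k\le L_k/2$ if $t_n\le T_k/6$. Suppose that $\{T_k\}$
is increasing. For $T_{k-1}\le t_n\le T_k/6$, the coefficient of $y$ in
$-f(x_n,y)$ has sign $(-1)^k$ and modulus at least $8^{-k}(1/2-1/7)$. If $T_k$
grows fast enough, then $y_n$ equals each of $1$ and $-1$ infinitely often.
\end{remark}

\begin{remark}
The set $Y$ constructed in the main case of Theorem~\ref{thm:nec}(ii) is not
compact. We do not know whether $\sum\lambda_n^2=\infty$ suffices for the
optimality of all cluster points when $Y$ is compact.
\end{remark}

\end{document}
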